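# A SHORT CONVERGENCE PROOF FOR THE GARCIA–GOULD SCALAR LABELLING METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the convergence theorem for the scalar labelling method of Garcia and Gould. Suppose that $f$ is continuous, that its Jacobian $J$ at the origin exists and is nonsingular, that $J^{-1}f(0)$ has no zero component, that $f(0)$ has only one preimage, and that the segment $[0,f(0)]$ has compact preimage. Then the method terminates on all sufficiently fine grids, and its terminal simplices approach the zero set of $f$ as the mesh tends to zero. The original proof rests on nine lemmas which isolate the initial simplex. These are replaced by two one-sided estimates and a single chain of inequalities, with no loss in the constants.

## 1. INTRODUCTION

We are concerned with the problem

$$\text{solve } f(x)=0, \qquad f:R^n\to R^n,$$

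and with its treatment by complementary pivoting on a triangulation. Methods of this kind go back to Lemke and Howson [10] and Scarf [12]. Merrill's vector labelling algorithm [11] follows the path $f(x)=\lambda x$, $\lambda\le 0$. The vector labelling of Charnes, Garcia and Lemke [1] and Garcia [5] follows instead the set

$$H=\{x \mid f(x)=\lambda f(0) \text{ for some } 0\le\lambda\le 1\}.$$

In [7], Garcia and Gould showed that $H$ can also be followed with integer labels. They treat scalar labellings further in [6] and [8], and in [9] they relate their method to Smale's global Newton method [13].

The main result of [7] is its convergence theorem, Theorem 2. Most of the work lies in showing that the method cannot stop near its starting point. For this, Theorem 1 of [7] shows that a fixed cube about the origin contains just one completely labelled simplex. Its proof takes nine lemmas. Simplices are sorted by their orthant, by whether an auxiliary vector vanishes, and by the sign of the largest coordinate of that vector. The vertices are then sorted into further subcases.

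In this paper we prove both theorems without any such classification. On a completely labelled simplex in the cube, the vertex labelled $i$ bounds the $i$th coordinate from below, and the vertex labelled $n+1$ bounds every coordinate from above. If $M$ is the largest norm of a vertex and $\varepsilon$ is the mesh, these bounds give $M\le(5\varepsilon+M)/4$. Since $M$ is a positive multiple of $\varepsilon$, it must equal $\varepsilon$, and the simplex is then identified at once.

The labelling, the initial simplex and the Taylor estimate are those of [7]. The passage from $f$ to $J^{-1}f$ is due to Fisher, Gould and Tolle [3]. Section 3 writes out in full the compactness argument outlined in [7], together with the path argument of Lemke and Howson [10] and Cohen [2]. Our contribution is the proof of Theorem 1 and the example in Section 4. We know of no earlier simplification, but the full texts of [8] and [9] were not available to us, so our comparison is with [7]. No result of these papers is used below.

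## 2. THE LABELLING AND THE UNIQUENESS OF THE INITIAL SIMPLEX

Let $f:R^n\to R^n$ be continuous, and differentiable at the origin with Jacobian $J$. (In [7], $f$ is continuously differentiable everywhere.) We assume throughout that

1) $J$ is nonsingular;

2) the function $g=J^{-1}f$ has $g_i(0)\ne0$ for every $i$.

Write $\|x\|=\max_i|x_i|$ and $D(\delta)=\{x\mid \|x\|\le\delta\}$, and put

$$a_i=|g_i(0)|,\qquad A=\max_i a_i,\qquad p_i(x)=1-\frac{g_i(x)}{g_i(0)}.$$

In this notation the label of [7] is

$$L_\varepsilon(x)=\begin{cases}\text{the least } i \text{ with } p_i(x)=\max_j p_j(x) & \text{if } \dfrac{\varepsilon}{4a_k}<p_k(x)<1 \text{ for some } k,\\[2mm] n+1 & \text{otherwise.}\end{cases}$$

The initial simplex $\sigma_0(\varepsilon)$ has vertices $0$ and $-\varepsilon\operatorname{sgn}g_i(0)\,e^i$, $1\le i\le n$, where $e^i$ is the $i$th unit vector.

To remove the signs, reverse the $i$th coordinate axis of the domain whenever $g_i(0)>0$. This only renames points, and it preserves norms and the lattice $\varepsilon Z^n$. The vertices of $\sigma_0(\varepsilon)$ become $0,\varepsilon e^1,\dots,\varepsilon e^n$. Since $g$ originally had the identity as its Jacobian at $0$, we now have $p_i(x)=x_i/a_i+o(\|x\|)$. We may therefore fix $\delta>0$ such that

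i) $\delta<\frac45\min_i a_i$;

ii) $\left|p_i(x)-\dfrac{x_i}{a_i}\right|\le\dfrac{\|x\|}{4A}$ for all $x\in D(\delta)$ and all $i$.

Every $\delta$ admitted in [7] satisfies these two conditions.

For each $\varepsilon\in(0,\delta)$ we use a triangulation of $R^n$ with the following properties:

(T1) its vertices lie in $\varepsilon Z^n$;

(T2) $\|x-y\|\le\varepsilon$ whenever $x$ and $y$ lie in a common simplex;

(T3) $\sigma_0(\varepsilon)$ is one of its simplices.

The appendix checks these for the triangulation of [7]. An $n$-simplex is *$(n+1)$-complete* if its vertices carry all the labels $1,\dots,n+1$. A facet is *$n$-complete* if its vertices carry the labels $1,\dots,n$.

**Lemma 1.** Let $0<\varepsilon\le M\le\delta$ and $\|x\|\le M$.

(a) If $L_\varepsilon(x)=i\le n$, then $x_i>(\varepsilon-M)/4$.

(b) If $L_\varepsilon(x)=n+1$, then $x_i\le(\varepsilon+M)/4$ for every $i$.

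**Proof:** (a) For some $k$ we have $p_i(x)\ge p_k(x)>\varepsilon/(4a_k)\ge\varepsilon/(4A)$. By ii), and because $\varepsilon-M\le0$,

$$\frac{x_i}{a_i}>\frac{\varepsilon-M}{4A}\ge\frac{\varepsilon-M}{4a_i}.$$

(b) By ii) and i), $p_i(x)\le 5M/(4a_i)<1$. The label $n+1$ therefore forces $p_i(x)\le\varepsilon/(4a_i)$. By ii) again,

$$\frac{x_i}{a_i}\le\frac{\varepsilon}{4a_i}+\frac{M}{4A}\le\frac{\varepsilon+M}{4a_i}.\qquad\blacksquare$$

**Theorem 1.** Assume 1) and 2), let $\delta$ satisfy i) and ii), and let $0<\varepsilon<\delta$. Then $\sigma_0(\varepsilon)$ is $(n+1)$-complete, and no other simplex contained in $D(\delta)$ is.

**Proof:** For a lattice point $x\in D(\varepsilon)$, Lemma 1 with $M=\varepsilon$ gives

$$L_\varepsilon(x)=i\le n\ \Rightarrow\ x_i=\varepsilon,\qquad\quad L_\varepsilon(x)=n+1\ \Rightarrow\ x_i\le0\ \text{ for all } i.\tag{1}$$

So the only possible label of $\varepsilon e^i$ is $i$. The origin has label $n+1$, since every $p_k(0)=0$. Thus $\sigma_0(\varepsilon)$ is $(n+1)$-complete.

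Now let $\sigma\subset D(\delta)$ be $(n+1)$-complete. Let $u^i$ be its vertex labelled $i$, for $i\le n$, and let $w$ be its vertex labelled $n+1$. Let $M\le\delta$ be the largest norm of a vertex of $\sigma$. By (T1), $M$ is a positive multiple of $\varepsilon$. For every $x\in\sigma$ and every $i$, Lemma 1 and (T2) give

$$-\frac{3\varepsilon+M}{4}\;<\;u^i_i-\varepsilon\;\le\;x_i\;\le\;w_i+\varepsilon\;\le\;\frac{5\varepsilon+M}{4}.\tag{2}$$

Hence $M\le(5\varepsilon+M)/4$. This says $M\le 5\varepsilon/3$, so $M=\varepsilon$.

By (1), we now have $u^i_i=\varepsilon$ and $w_i\le0$ for all $i$. Then (2) puts $\sigma$ in the nonnegative orthant, and in particular $w=0$. Near the origin this orthant coincides with $\sigma_0(\varepsilon)$. So the interiors of $\sigma$ and $\sigma_0(\varepsilon)$ meet, and $\sigma=\sigma_0(\varepsilon)$ by (T3). ∎

## 3. CONVERGENCE OF THE METHOD

Form a graph whose nodes are the $n$-simplices that have an $n$-complete facet, and join two nodes when they share such a facet. Every facet belongs to exactly two $n$-simplices. So a node has degree one if it is $(n+1)$-complete. Otherwise one of the labels $1,\dots,n$ occurs twice on it, and it has degree two.

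By Theorem 1, $\sigma_0(\varepsilon)$ has degree one, so its component is a simple path beginning at $\sigma_0(\varepsilon)$. The method of [7] walks along this path. If the path is finite, it ends at an $(n+1)$-complete simplex different from $\sigma_0(\varepsilon)$, called the *terminal simplex*.

**Lemma 2.** Let $\varepsilon_k\to0$, and let $\tau_k$ be a node of the graph for mesh $\varepsilon_k$. Suppose that $x^k\in\tau_k$ and $x^k\to x$. Then $x\in H$. If every $\tau_k$ is $(n+1)$-complete, then $f(x)=0$ or $f(x)=f(0)$.

**Proof:** By (T2), all vertices of $\tau_k$ tend to $x$. At a vertex labelled $i\le n$ we have $p_i=\max_jp_j>0$ and $\min_jp_j<1$. Letting $k\to\infty$ for each $i$, we find that $p_1(x),\dots,p_n(x)$ have a common value $t\in[0,1]$. This means $f(x)=(1-t)f(0)$, so $x\in H$.

If $0<t<1$, then for large $k$ every vertex of $\tau_k$ satisfies $\varepsilon_k/(4a_1)<p_1<1$, and none is labelled $n+1$. So $t\in\{0,1\}$ when the $\tau_k$ are $(n+1)$-complete. ∎

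**Theorem 2.** Let $f:R^n\to R^n$ be continuous, and differentiable at $0$. Assume that 1) and 2) hold, that $f(x)=f(0)$ only for $x=0$, and that $H$ is compact.

(a) Given $\rho>0$, for all sufficiently small $\varepsilon$ the method terminates, and its whole path lies within distance $\rho$ of $H$.

(b) Let $\varepsilon_k\to0$, and for large $k$ let $s^k$ be any point of the terminal simplex for mesh $\varepsilon_k$. Then $\{s^k\}$ is bounded, and each of its cluster points is a zero of $f$.

In particular, $f$ has a zero, and the distance from $s^k$ to the set of zeros tends to $0$.

**Proof:** (a) The set $B=\{x\mid\operatorname{dist}(x,H)=\rho\}$ is compact and disjoint from $H$. If nodes met $B$ for arbitrarily small $\varepsilon$, a convergent sequence of meeting points would contradict Lemma 2. So for small $\varepsilon$ the union of the simplices on the path misses $B$. This union is connected and contains $0\in H$, so it lies in the bounded set $\{x\mid\operatorname{dist}(x,H)<\rho\}$. By (T1), that set contains only finitely many simplices. Hence the path is finite.

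(b) The sequence is bounded by (a). By Theorem 1, the terminal simplex is not contained in $D(\delta)$, so $\|s^k\|>\delta-\varepsilon_k$. Any cluster point $x$ is therefore nonzero, and so $f(x)\ne f(0)$. Lemma 2 now gives $f(x)=0$. ∎

## 4. AN EXAMPLE

Part (b) of Theorem 2 is the sense in which convergence is proved in [7]. If $f$ has only one zero in $H$, it implies that the whole sequence $\{s^k\}$ converges. Under the hypotheses of the theorem alone, the whole sequence need not converge.

Take $n=1$ and $f(x)=(x-1)^2(x-2)$. Then

$$g(0)=-\tfrac25,\qquad p_1(x)=\tfrac12\,x\left((x-2)^2+1\right),\qquad H=[0,2],$$

and all hypotheses of Theorem 2 hold. For small $\varepsilon$ the point $\varepsilon$ has label $1$, by Theorem 1. At a lattice point $x\ge2\varepsilon$ we have $p_1(x)\ge\varepsilon>5\varepsilon/8=\varepsilon/(4a_1)$. Such a point has label $2$ exactly when $p_1(x)\ge1$, that is, when $x=1$ or $x\ge2$.

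With $\varepsilon_k=2/k$ and $k$ large, the terminal simplex is thus $[1-\varepsilon_k,1]$ for even $k$ and $[2-\varepsilon_k,2]$ for odd $k$. Both zeros are cluster points.

## Conclusion

We have proved the two theorems of [7] with the original labelling, for every cube $D(\delta)$ allowed there, and for the same range of mesh sizes. The case analysis near the origin reduces to Lemma 1 and the inequalities (2). The proof uses differentiability only at the starting point, and it applies to any triangulation satisfying (T1)–(T3).

## Appendix: The Triangulation

With the axes oriented as in Section 2, let $Q$ be the matrix with columns

$$Q(1)=\varepsilon e^1,\qquad Q(i)=\varepsilon(e^i-e^{i-1}),\quad 2\le i\le n.$$

An $n$-simplex of [7] is given by a point $u^0\in\varepsilon Z^n$ and a permutation $\pi$ of $1,\dots,n$. Its remaining vertices are $u^j=u^{j-1}+Q(\pi(j))$, $1\le j\le n$.

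Freudenthal [4] showed that the simplices with vertices $y^0\in Z^n$ and $y^j=y^{j-1}+e^{\pi(j)}$ triangulate $R^n$. The matrix $Q/\varepsilon$ is integral and triangular with unit diagonal, so $Q$ maps $Z^n$ onto $\varepsilon Z^n$. The simplices of [7] are therefore exactly the images of Freudenthal's under $Q$, and they form a triangulation satisfying (T1).

Up to sign, the difference of two vertices of a simplex is a sum of distinct columns of $Q$. Each row of $Q$ has one entry $\varepsilon$, at most one entry $-\varepsilon$, and zeros elsewhere. This gives (T2) for vertices, and hence for all points by convexity. Taking $u^0=0$ and the identity permutation gives $u^j=\varepsilon e^j$, which is (T3).
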